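# FedCRA: A Calibrated Random Allocation Strategy and the Sharp Depth Law of Federated Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

A client that cannot hold a foundation model can still help to tune it by training a random subset of its layers, as in FedRA. The known guarantees for such methods leave an error floor that grows with the dropped fraction of the model and with the norm of the iterates. We determine, up to constant factors, the smallest achievable floor for residual networks. Suppose that the model has $L$ layers of scale $1/L$ with $s+1$ bounded derivatives, and that every client holds $k$ layers. Then the optimal floor for the squared gradient norm is $\Theta((1/k-1/L)^s)$. It is small whenever $k$ is large, however small $k/L$ may be. In contrast, the worst-case floor of FedRA is $\Theta((1-k/L)^2)$. We also determine the optimal floor for every profile of client depths and every level of data heterogeneity. It is attained by FedCRA, a calibrated form of uniformly random allocation. The matching lower bound uses secret sharing and allows adaptive allocation, arbitrary aggregation and any number of rounds.

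## 1. Introduction

Federated learning (FL) [2] trains a shared model on data that remain with the clients. When the model is large and pre-trained, one usually freezes it and learns small adapters such as LoRA [3]. Adapters reduce communication, but every client must still run the backbone, and many devices cannot.

Such devices can be given narrower models [4] or only the first few layers [5, 6]. Su, Li and Xue [1] proposed FedRA, which gives client $n$ a fresh random set of $L_n$ out of $L$ layers in every round. For $N$ clients, $T$ rounds and $J$ local steps, their Theorem 1 bounds the average squared gradient on the trained layers by a constant times

$$
\frac{\mathbb E F(r^1)}{T\Delta_1}+\frac{N}{\Gamma^*\Delta_1}\Big(\frac{h\alpha}{T}\sum_t\mathbb E\|r^t\|^2+\frac{\sigma^2}{Jh}+\frac{\delta^2}{h}\Big).
$$

Here $h,\alpha,\sigma,\delta$ measure smoothness, masking error, noise and heterogeneity. The number $\Gamma^*$ is the least number of clients on a trained layer, and $\Delta_1$ depends on the step size.

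This guarantee has three limitations. First, three of its four terms need not decrease with $T$, and one involves the uncontrolled norms $\|r^t\|$. Second, its interval of step sizes is empty unless $\Gamma^*>2N/3$. This excludes the depths $(12,10,8,6,4,3)$ used in [1], for which $\Gamma^*\le3$. Third, it models a missing layer by a zero adapter, whereas the client also loses the frozen branch of that layer.

We therefore analyze the residual network itself, with layers actually removed. Our contributions are the following.

- We introduce FedCRA and prove the bound $O(\Phi^2+1/\sqrt{\Gamma T}+1/T)$ for the full gradient and all client depths (Theorem 1). The floor $\Phi^2$ is explicit. It contains neither the noise nor the iterate norms, and the coverage $\Gamma$ affects only the speed.
- We prove that no submodel algorithm has a worst-case floor below $\Phi^2/9$ (Theorem 2). Uniformly random allocation, once calibrated, is thus optimal up to constants among all allocation rules.
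- We bound the error of the unmodified FedRA, sharply for equal depths (Proposition 3).

## 2. Related Work

**Federated Learning.** Unequal effective client weights bias FedAvg [2]. Wang et al. [7] bound this bias by a chi-square distance, and we use the same estimate. We balance it against the error caused by shallow clients. The duality between optimal weights and hardest instances is familiar from optimal recovery [8].

**FL for Heterogeneous Clients.** The analysis in [1] follows [9]. Zhou et al. [10] and Wu et al. [11] treat general masks and retain a floor governed by the masking error and the iterate norms. A masking term also remains in the recent work [12]. The closest result for random masks is due to Deng, Qiao and Mahdavi [13]. They prove convergence for a masked surrogate objective, with a residual for the true objective proportional to the dropped fraction. Shulgin and Richtárik [14] exhibit the bias of a specific subnetwork method on quadratics. These analyses do not exploit the residual structure or give a lower bound for all algorithms.

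**Random Depth and Bias Correction.** Matching the scale of the branches between training and testing comes from stochastic depth [15]. That random masks average out in deep networks is studied in [16, 17]. For $s\ge3$ we also use Richardson extrapolation, as in the numerical analysis of diffusions [18] and the jackknife [19]. Our lower bound uses Shamir's secret sharing [20], in the spirit of bounded indistinguishability [21]. These tools are known. Our contribution is the matching pair of bounds, uniform in the model depth, the client depths and the heterogeneity.

## 3. The Proposed FedCRA

### 3.1 Problem Setting

Client $n$ has a data distribution $\mathcal D_n$ and can hold $L_n\in\{1,\dots,L\}$ layers, where $L\ge2$. A sample $z$ determines an embedding $x_0(z)\in\mathbb R^d$ and a loss $\ell(\cdot\,;z)$ on the last hidden state. The variables are the adapters $r=(r_1,\dots,r_L)$, and the head is fixed. For multipliers $c_l\ge0$ with $\sum_lc_l\le1$, consider

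$$
x_l=x_{l-1}+c_l\,f_l(x_{l-1},r_l),\qquad l=1,\dots,L. \tag{1}
$$

The block $f_l$ includes its frozen weights. Different blocks need not resemble each other.

The full model has $c=c^\circ:=(1/L,\dots,1/L)$. It defines $F_n(r)=\mathbb E_{z\sim\mathcal D_n}\ell(x_L;z)$, assumed finite, and $F=\frac1N\sum_nF_n$. The local model of FedRA on a set of layers $S$ has $c=\mathbf 1_S/L$.

Let $a_l$ be the gradient of the loss with respect to $x_l$, and put

$$
g_l(r,c;z)=\partial_rf_l(x_{l-1},r_l)^\top a_l .
$$

Backpropagation returns $c_lg_l$. We write $|\cdot|$ for the Euclidean norm and measure adapters by $\|r\|^2=\frac1L\sum_l|r_l|^2$. Gradients refer to the corresponding inner product, so $(\nabla F_n)_l=\mathbb E\,g_l(r,c^\circ;z)$.

Fix an integer $s\ge1$ and a number $\delta\ge0$. They will describe smoothness and heterogeneity. For $b\in\mathbb R^N$, let $\bar b$ be its mean and $\operatorname{Var}(b)=\frac1N\sum_n(b_n-\bar b)^2$. Define

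$$
u(k)=\frac1k-\frac1L,\qquad \varepsilon_n=u(L_n)^{s/2},
$$

$$
\Phi=\max\{\bar b:\ 0\le b_n\le\varepsilon_n\ \text{for all }n,\ \operatorname{Var}(b)\le\delta^2\}. \tag{2}
$$

### 3.2 The Overall Framework

Before training, the server fixes a weight and a menu of depths for each client.

*Weights.* If $\operatorname{Var}(\varepsilon)\le\delta^2$, take $w_n=1/N$. Otherwise, if $\delta=0$, take equal weights on the deepest clients and zero on the rest. In the remaining case, use continuity to choose $\tau$ with $\operatorname{Var}(\min(\varepsilon,\tau))=\delta^2$, and take

$$
w_n\propto(\tau-\varepsilon_n)_+,\qquad \textstyle\sum_nw_n=1 .
$$

*Menus.* The default menu is the single depth $k_1=L_n$, with coefficient $\beta_1=1$. If $s\ge3$ and $L_n<L$, successively let $k_{i+1}$ be the largest positive integer with $u(k_{i+1})\ge2u(k_i)$. If $k_1,\dots,k_s$ all exist, they replace the default menu, with coefficients

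$$
\beta_i=\prod_{j\ne i}\frac{u(k_j)}{u(k_j)-u(k_i)} .
$$

Write $I_n\in\{1,s\}$ for the size of the menu. Round $t$ then has four steps.

❶ Independently for each client, the server draws a uniform index $i$ from its menu and a uniform set $S_n$ of $k_i$ layers.

❷ It sends these layers and their adapters. The client assembles (1) with $c=\mathbf 1_{S_n}/k_i$, so each retained branch is amplified by $L/k_i$.

❸ The client takes $J$ steps $r_l\leftarrow r_l-\gamma g_l(r,c;z)$ for $l\in S_n$, with a fresh sample in each step. It returns the average $Y_{n,l}$ of the $J$ directions $g_l$.

❹ The server updates

$$
r^{t+1}=r^t-\eta\sum_nw_nH_n,\qquad H_{n,l}=I_n\beta_i\frac{L}{k_i}\,Y_{n,l}\,\mathbf 1\{l\in S_n\}.
$$

No client holds more than $L_n$ layers or keeps anything between rounds. For $s\le2$, the allocation is exactly that of FedRA.

### 3.3 Convergence

We make two assumptions.

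**Smooth blocks.** The maps $f_l$ and $\ell(\cdot\,;z)$ are of class $C^{s+1}$. For some $\Lambda\ge1$, their derivatives of orders $1,\dots,s+1$ have operator norm at most $\Lambda$, and $|f_l|\le\Lambda$.

**Bounded heterogeneity.** For all $r$, $\frac1N\sum_n\|\nabla F_n(r)-\nabla F(r)\|^2\le\delta^2$.

The first assumption is stronger than the smoothness and variance assumptions of [1]. By Lemma 1 below, it implies bounded stochastic gradients and an $h$-Lipschitz $\nabla F$, with $h=h(\Lambda)\ge1$. In exchange, we need no condition on masking error or coverage, and a zero adapter need not switch off its layer. The second assumption is the averaged form of the one in [1].

Throughout, $C$ denotes constants that depend **only on $s$ and $\Lambda$**.

**Theorem 1.** *Let $\Gamma=\big(\sum_nw_n^2L/L_n\big)^{-1}$. Under the two assumptions, for all $J,T\ge1$, FedCRA with $\eta=\min\{1/h,\sqrt{\Gamma/T}\}$ and $0<\gamma\le1/(J\sqrt T)$ satisfies*

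$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(r^t)\|^2\le C\Big(\Phi^2+\frac1{\sqrt{\Gamma T}}+\frac1T\Big).
$$

For the converse, we define a *submodel algorithm* as follows. It may be randomized, knows the network, and remembers everything it has observed. In each round it chooses a set $S_n$ of at most $L_n$ layers for each client. The client presents either fresh independent samples or its whole dataset in a fresh uniformly random order. For each presented sample $z$, the algorithm may ask for the values and derivatives of

- $f_l$ at $(x_0(z)+o,\,r_l)$, for $l\in S_n$;
- $\ell(\cdot\,;z)$ at $x_0(z)+o$.

It chooses the offsets $o$ and adapters $r_l$ adaptively and may ask any number of questions. After finitely many rounds it outputs $\hat r$.

These queries suffice to train any network assembled from the allocated blocks, with any order, repetitions and multipliers. The class contains FedRA and FedCRA, along with their variants using momentum, client-level control variates or adaptive allocation. The algorithm is given neither raw embeddings nor identifiers that link samples across rounds.

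**Theorem 2.** *For every $s\ge1$ there is a constant $\Lambda_s$ with the following property. For all $L,N,L_1,\dots,L_N$ and $\delta$, there are two instances satisfying the assumptions with $\Lambda=\Lambda_s$ such that every submodel algorithm has*

$$
\mathbb E\|\nabla F(\hat r)\|^2\ge\Phi^2/9
$$

*on at least one of them. The instances share one network of width $O(L^3)$, and their full-model gradients have no sampling noise.*

The proofs are in the supplementary material. The theorems have three consequences.

1) For fixed $s$ and $\Lambda\ge\Lambda_s$, the minimax floor over all widths is $\Theta(\Phi^2)$. FedCRA attains it by returning a uniformly random iterate.

2) If all clients have depth $k$, then $\Phi^2=(1/k-1/L)^s$ for every $\delta$. For small $\epsilon$, clients of depth $\Theta(\min\{L,\epsilon^{-2/s}\})$ are therefore necessary and sufficient to reach $\mathbb E\|\nabla F\|^2\le\epsilon^2$.

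3) In the same case, $\Gamma=Nk/L$ is the mean coverage of a layer under FedRA. Adding clients improves the transient term, but cannot lower the optimal floor.

## 4. More Results

### 4.1 Extreme Heterogeneous Scenarios

Definition (2) gives $\min_n\varepsilon_n\le\Phi\le\bar\varepsilon$. The left end is attained at $\delta=0$, where it is optimal to keep only the deepest clients. The right end is attained when $\delta^2\ge\operatorname{Var}(\varepsilon)$, where uniform weights are optimal.

For example, suppose that a fraction $\lambda\in(0,1)$ of the clients have depth $k$ and the others hold the whole model. Then

$$
\Phi=\min\Big\{\lambda\,u(k)^{s/2},\ \delta\sqrt{\lambda/(1-\lambda)}\Big\}.
$$

The first term is the price of using the shallow clients, and the second is the price of discarding them.

### 4.2 The Effect of Calibration

Consider the original FedRA with independent uniform sets $S_n$, where unallocated layers stay unchanged. It runs step ❸ with $c=\mathbf 1_{S_n}/L$ and averages layer $l$ with the weights

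$$
\omega_{nl}=\frac{\mathbf 1\{l\in S_n\}|\mathcal D_n|}{\sum_i\mathbf 1\{l\in S_i\}|\mathcal D_i|},\qquad 0/0:=0,
$$

where $|\mathcal D_n|$ is the size of the local dataset. Let $\pi=1-\prod_n(1-L_n/L)$ and $w_n'=\mathbb E\omega_{nl}/\pi$. Then $w'$ is a probability vector that does not depend on $l$. Write $\chi(w)^2=\frac1N\sum_n(Nw_n-1)^2$.

**Proposition 3.** *(a) Under the two assumptions, FedRA with $\gamma=1/(hJ\sqrt{\pi T})$ satisfies*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(r^t)\|^2\le C\Big(\sum_nw'_n\big(1-\tfrac{L_n}L\big)+\delta\chi(w')\Big)^2+\frac C{\sqrt{\pi T}} .
$$

*Now let all depths equal $k$. There are instances with $\delta=0$ and $\Lambda$ depending only on $s$ on which, for all step sizes and all $t$:*

*(b) FedRA has $\|\nabla F(r^t)\|^2\ge(1-k/L)^2/2$;*

*(c) FedCRA restricted to the default menu has $\|\nabla F(r^t)\|^2\ge u(k)^2/e^2$.*

For equal depths and equal dataset sizes, the worst-case floors are therefore as follows.

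| Method | Floor |
|---|---|
| FedRA | $\Theta((1-k/L)^2)$ |
| FedCRA with the default menu | $\Theta((1/k-1/L)^{\min(s,2)})$ |
| FedCRA | $\Theta((1/k-1/L)^s)$ |
| Any submodel algorithm | $\Omega((1/k-1/L)^s)$ |

## 5. Conclusions

For residual networks, the achievable accuracy of federated tuning is governed by the numbers $1/L_n-1/L$ and by the heterogeneity. Calibrated random allocation attains this accuracy, and no submodel algorithm improves on it by more than a constant factor.

The results are theoretical, and we report no experiments. The constants grow quickly with $s$ and $\Lambda$, so uniformity in $L$ requires branches of scale $1/L$. We do not claim that the transient term is optimal. Protocols that share activations or pass an identified sample through the layers over several rounds lie outside Theorem 2.

# Supplementary Material

## A. Stability

**Lemma 1.** *For admissible multipliers $c,c'$, we have $|g_l|\le C$ and*

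$$
|g_l(r,c;z)-g_l(r',c';z)|\le C\big(|r_l-r_l'|+E\big),
$$

*where $E=\sum_jc_j|r_j-r_j'|+\sum_j|c_j-c_j'|$. In particular, $\nabla F$ is $h$-Lipschitz for some $h=h(\Lambda)\ge1$. Moreover, $\sup F-\inf F\le2\Lambda^2$.*

*Proof.* We have $a_L=\nabla\ell(x_L;z)$ and $a_{j-1}=(I+c_j\partial_xf_j)^\top a_j$. Since $\prod_j(1+\Lambda c_j)\le e^\Lambda$, it follows that $|a_j|\le\Lambda e^\Lambda$, and so $|g_l|\le C$.

Let $\Delta$ denote differences between the two networks. Then

$$
|\Delta x_j|\le(1+\Lambda c_j)|\Delta x_{j-1}|+\Lambda c_j|\Delta r_j|+\Lambda|\Delta c_j|,
$$

so $\max_j|\Delta x_j|\le CE$. Also $|\Delta a_L|\le\Lambda|\Delta x_L|$ and

$$
|\Delta a_{j-1}|\le(1+\Lambda c_j)|\Delta a_j|+Cc_j(|\Delta x_{j-1}|+|\Delta r_j|)+C|\Delta c_j|,
$$

so $\max_j|\Delta a_j|\le CE$. This proves the bound on $\Delta g_l$. For $c=c'=c^\circ$ we have $E\le\|r-r'\|$, which gives smoothness. The last claim follows from $|x_L-x_0|\le\Lambda$. ∎

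## B. The Expected Gradient of a Random Subnetwork

Here $\|\cdot\|_q$ is the $L^q$ norm of a random variable. We use two classical facts.

- **Hoeffding [22].** The number of marked items in a uniform sample of size $\nu$, drawn without replacement, deviates from its mean by at least $t$ with probability at most $2e^{-2t^2/\nu}$.
- **Burkholder [23], with Doob's maximal inequality.** For martingale differences $d_j$ in any Euclidean space and $q\ge2$, we have $\big\|\max_i|\sum_{j\le i}d_j|\big\|_q\le q\big\|(\sum_j|d_j|^2)^{1/2}\big\|_q$.

The fixed layer budget makes the mask entries dependent. The next lemma controls this dependence.

**Lemma 2.** *Let $(m_1,\dots,m_M)$ indicate a uniform subset of size $\kappa$. Put $p=\kappa/M$ and $\nu=\min(\kappa,M-\kappa)$. Let each vector $W_j$ be a function of $m_1,\dots,m_{j-1}$, and let $W^*=\max_j|W_j|$. Then for $q\ge2$,*

$$
\Big\|\max_i\Big|\sum_{j\le i}(m_j-p)W_j\Big|\Big\|_q\le C_q\sqrt\nu\,\|W^*\|_{2q}.
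$$

*Proof.* We may assume $\nu\ge1$. Put $n_j=M-j+1$ and $B_j=\sum_{i\ge j}(m_i-p)$. Since $B_1=0$, the variable $B_j$ is determined by $m_1,\dots,m_{j-1}$, and

$$
\mu_j:=\mathbb E[m_j-p\mid m_1,\dots,m_{j-1}]=B_j/n_j .
$$

The hypergeometric variance gives $\mathbb EB_j^2\le n_jp(1-p)\le\nu n_j/M$. Hoeffding's inequality, applied to the smaller of the subset and its complement, gives $\|B_j\|_{4q-2}\le C_q\sqrt\nu$. By Cauchy–Schwarz,

$$
\mathbb E|B_j|^{2q}\le\|B_j\|_2\,\|B_j\|_{4q-2}^{2q-1}\le C_q\nu^q(n_j/M)^{1/2}.
$$

Thus $D=\sum_j|\mu_j|$ satisfies

$$
\|D\|_{2q}\le C_q\sqrt\nu\sum_{n=1}^M\frac1n\Big(\frac nM\Big)^{1/(4q)}\le C_q'\sqrt\nu .
$$

The partial sums of $\mu_jW_j$ are bounded by $DW^*$. Since $\sum_j(m_j-p)^2=Mp(1-p)\le\nu$, the martingale differences $(m_j-p-\mu_j)W_j$ have square function at most $(\sqrt\nu+D)W^*$. Burkholder's inequality and Cauchy–Schwarz complete the proof. ∎

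**Lemma 3.** *Fix $r,z,l$. There is a vector-valued polynomial $P$ of degree at most $s-1$, with $P(0)=g_l(r,c^\circ;z)$, such that for every $1\le k\le L$ and a uniform set $S$ of $k$ layers,*

$$
\big|\mathbb E[g_l(r,\mathbf 1_S/k;z)\mid l\in S]-P(u(k))\big|\le C\,u(k)^{s/2}.
$$

*For $s\le2$, the polynomial can be taken constant.*

*Proof.* All expectations are conditional on $l\in S$. Write $G(c)=g_l(r,c;z)$, $u=u(k)$ and $\xi=\mathbf 1_S/k-c^\circ$. The other members of $S$ form a uniform $(k-1)$-subset of $L-1$ layers. With $m_j=\mathbf 1\{j\in S\}$ and $p=(k-1)/(L-1)$,

$$
\xi_l=u,\qquad \xi_j=\frac{m_j-p}{k}-\frac u{L-1}\quad(j\ne l). \tag{3}
$$

*The polynomial.* Consider a monomial of degree $i$ in the entries of $\mathbf 1_S/k$ that involves $\iota\le i$ distinct indices other than $l$. Its expectation is

$$
k^{-i}\prod_{j=1}^{\iota}\frac{k-j}{L-j},
$$

a polynomial in $1/k$ of degree at most $i$. Take the Taylor polynomial of $G$ of degree $s-1$ at $c^\circ$, and evaluate it at $\mathbf 1_S/k$. Its expectation therefore equals $P(u(k))$ for a polynomial $P$ of degree at most $s-1$ that does not depend on $k$. Taking $k=L$ gives $P(0)=G(c^\circ)$.

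By Taylor's formula with integral remainder, it now suffices to prove that for each fixed unit vector $v$ and each $\theta\in[0,1]$,

$$
\mathbb E\big|\partial_\theta^s\,v^\top G(c^\circ+\theta\xi)\big|\le Cu^{s/2}. \tag{4}
$$

*A forward recursion.* The multipliers $c=c^\circ+\theta\xi$ are admissible. Set $\dot x_0=0$ and

$$
\dot x_j=\dot x_{j-1}+c_j\,\partial_xf_j(x_{j-1},r_j)\dot x_{j-1}+\mathbf 1\{j=l\}\,\partial_rf_l(x_{l-1},r_l)v .
$$

Then $v^\top G(c)=\nabla\ell(x_L;z)^\top\dot x_L$ and $|\dot x_j|\le\Lambda e^\Lambda$. In terms of $X_j=(x_j,\dot x_j)$, these relations read

$$
X_j=X_{j-1}+c_jA_j(X_{j-1})+\mathbf 1\{j=l\}A_*(X_{j-1}),\qquad v^\top G=A_{\rm out}(X_L). \tag{5}
$$

The maps $A_j,A_*,A_{\rm out}$ and their derivatives up to order $s$ are bounded by $C$ along the trajectory.

*The remainder.* Let $Z_i=\max_j|\partial_\theta^iX_j|$. Let $\Pi_i$ be the sum of all products $Z_{i_1}\cdots Z_{i_m}$ with $m\ge2$ and positive indices adding to $i$. In particular, $\Pi_1=0$. For each map $A$ in (5), the chain rule gives

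$$
\big|\partial_\theta^i[A(X)]-DA(X)\,\partial_\theta^iX\big|\le C\Pi_i . \tag{6}
$$

We prove by induction on $i\le s$ that $\|Z_i\|_q\le C_qu^{i/2}$ for all $q\ge2$, with $C_q$ depending only on $q,s,\Lambda$. The induction hypothesis and Hölder's inequality give $\|\Pi_i\|_q\le C_qu^{i/2}$.

Put $W_j=\partial_\theta^{i-1}[A_j(X_{j-1})]$. This vector depends only on the mask entries before $j$. We have $W^*\le C$ for $i=1$, and $W^*\le C(Z_{i-1}+\Pi_{i-1})$ otherwise. Hence $\|W^*\|_{2q}\le C_qu^{(i-1)/2}$.

Differentiate (5) $i$ times, recalling that $c_j$ is affine in $\theta$. Summing over $j\le m$ and using (6), we get

$$
|\partial_\theta^iX_m|\le C\sum_{j\le m}\big(c_j+\mathbf 1\{j=l\}\big)\big(|\partial_\theta^iX_{j-1}|+\Pi_i\big)+i\Big|\sum_{j\le m}\xi_jW_j\Big| .
$$

The weights in the first sum add to at most $2$. The discrete Gronwall inequality therefore yields

$$
Z_i\le C\Big(\Pi_i+\max_m\Big|\sum_{j\le m}\xi_jW_j\Big|\Big).
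$$

Insert (3), and apply Lemma 2 to the layers other than $l$. Here

$$
\nu=\min(k-1,L-k)\le\frac{2k(L-k)}L=2k^2u .
$$

So the maximum has $L^q$ norm at most $C_q(\sqrt u+u)\|W^*\|_{2q}$. Since $u\le1$, this closes the induction. Applying (6) to $A_{\rm out}$ proves (4).

*The case $s\le2$.* For $s=1$, the polynomial is already constant. For $s=2$,

$$
P(u)-P(0)=\sum_j\partial_{c_j}G(c^\circ)\,\mathbb E\xi_j .
$$

Lemma 1 bounds each partial derivative by $C$, and (3) gives $\sum_j|\mathbb E\xi_j|=2u$. We may thus replace $P$ by $P(0)$. ∎

## C. Proof of Theorem 1

**Lemma 4.** *The menu of client $n$ satisfies $\sum_i|\beta_i|\le C$ and $1/k_i\le C/L_n$. For uniform sets $S^i$ of $k_i$ layers and all $r,z,l$,*

$$
\Big|\sum_i\beta_i\,\mathbb E[g_l(r,\mathbf 1_{S^i}/k_i;z)\mid l\in S^i]-g_l(r,c^\circ;z)\Big|\le C\varepsilon_n .
$$

*Proof.* The case $L_n=L$ is immediate, and the case $s\le2$ is Lemma 3. Otherwise, note that for $2\le k\le L-1$,

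$$
\frac{u(k-1)}{u(k)}=\frac k{k-1}\cdot\frac{L-k+1}{L-k}\le4 .
$$

Maximality of $k_{i+1}$ thus gives $u(k_{i+1})\le8u(k_i)$. Hence $u(k_i)\le8^{i-1}u(L_n)$ and $1/k_i\le8^s/L_n$.

If the construction stops at some $i<s$, then $1/2\le u(1)<2u(k_i)$, so $u(L_n)\ge8^{-s}$. The claim for the default menu then follows from $|g_l|\le C$.

If all $s$ depths exist, each factor of $\beta_i$ has absolute value at most $2$. Lagrange interpolation gives $\sum_i\beta_iP(u(k_i))=P(0)$, and Lemma 3 finishes the proof. ∎

**Lemma 5.** *The weights of FedCRA satisfy $\sum_nw_n\varepsilon_n+\delta\chi(w)\le\Phi$.*

*Proof.* If $\operatorname{Var}(\varepsilon)\le\delta^2$, the left side is $\bar\varepsilon$, and $b=\varepsilon$ is feasible in (2). If $\delta=0$, it is $\min_n\varepsilon_n$, and the constant vector with this value is feasible.

In the remaining case, $b=\min(\varepsilon,\tau)$ is feasible and has variance $\delta^2>0$, so $\bar b<\tau$. We have

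$$
Nw_n-1=\frac{\bar b-b_n}{\tau-\bar b},\qquad \chi(w)=\frac{\delta}{\tau-\bar b}.
$$

Since $b_n=\varepsilon_n$ whenever $w_n>0$,

$$
\sum_nw_n\varepsilon_n=\sum_nw_nb_n=\bar b-\frac{\delta^2}{\tau-\bar b}.
$$

The left side in the lemma therefore equals $\bar b\le\Phi$. ∎

**A descent inequality.** Consider any update $r^{t+1}=r^t-\eta H$ with $\eta\le1/h$. Suppose that, given the past,

$$
\|\mathbb E_tH-\nabla F(r^t)\|\le B,\qquad \mathbb E_t\|H-\mathbb E_tH\|^2\le V .
$$

Smoothness gives

$$
\begin{aligned}
\mathbb E_tF(r^{t+1})&\le F(r^t)-\eta\langle\nabla F(r^t),\mathbb E_tH\rangle+\tfrac\eta2\|\mathbb E_tH\|^2+\tfrac{h\eta^2}2V\\
&\le F(r^t)-\tfrac\eta2\|\nabla F(r^t)\|^2+\tfrac\eta2B^2+\tfrac{h\eta^2}2V .
\end{aligned}
$$

Summing over $t$ and using Lemma 1,

$$
\frac1T\sum_t\mathbb E\|\nabla F(r^t)\|^2\le\frac{4\Lambda^2}{\eta T}+h\eta V+B^2 . \tag{7}
$$

**Bias.** During local training each adapter moves by at most $C\gamma J$. By Lemma 1, evaluating the local directions at $r^t$ instead changes them by at most $C\gamma J$. The samples are independent of the allocation, and

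$$
\mathbb E_tH_{n,l}=\sum_i\beta_i\,\mathbb E_t[Y_{n,l}\mid i,\ l\in S_n].
$$

Lemma 4 therefore gives $\|\mathbb E_tH_n-\nabla F_n(r^t)\|\le C(\varepsilon_n+\gamma J)$. For any probability vector $w$, Cauchy–Schwarz gives

$$
\Big\|\sum_nw_n\nabla F_n-\nabla F\Big\|=\Big\|\frac1N\sum_n(Nw_n-1)(\nabla F_n-\nabla F)\Big\|\le\delta\chi(w). \tag{8}
$$

By Lemma 5, the direction $H=\sum_nw_nH_n$ satisfies the bias condition with $B=C(\Phi+\gamma J)$.

**Variance.** Given the index $i$, a layer is selected with probability $k_i/L$, and $|Y_{n,l}|\le C$. Lemma 4 thus gives $\mathbb E_t\|H_n\|^2\le CL/L_n$. The $H_n$ are independent given the past, so we may take $V=C/\Gamma$.

Substituting $B$, $V$ and the step sizes into (7) proves Theorem 1. ∎

## D. Proof of Theorem 2

We hide one bit in the data. The full network recovers it from every sample, while the layers available to a client reveal nothing about it.

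Let $b$ attain the maximum in (2). Fix a prime $Q$ with $L<Q\le2L$. Let $e_{i,a}$, for $1\le i\le L$ and $a\in\mathbb F_Q$, be an orthonormal basis of $\mathbb R^{LQ}$.

**The network.** The state is $x=(v_1,\dots,v_L,y,\varphi,\psi)$, with $v_l,y\in\mathbb R^{LQ}$ and $\varphi,\psi\in\mathbb R$. The adapters are scalars, and

$$
f_l(x,r_l)=\Big(0,\dots,0,\ \frac{2v_l}{1+|v_l|^2},\ \sin r_l,\ \cos r_l\Big).
$$

Every embedding has $y=0$ and $\varphi=\psi=0$. If its $v_l$ are unit vectors, the full network ends with

$$
y=\frac1L\sum_lv_l,\qquad\varphi=\frac1L\sum_l\sin r_l,\qquad\psi=\frac1L\sum_l\cos r_l .
$$

**The data.** A client with $b_n=0$ has the single embedding $0$ and the loss $\ell=\psi$ in both instances.

Now fix a client with $b_n>0$, so that $k:=L_n<L$. Put

$$
\rho=b_n^{1/s}\le\sqrt{u(k)}\le1,\qquad K=\min(L,2k).
$$

Split the layers into $K$ groups of sizes $\lfloor L/K\rfloor$ or $\lceil L/K\rceil$. Each group contains at least a fraction $1/(2K)$ of the layers.

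A polynomial $R$ over $\mathbb F_Q$ of degree at most $k$ defines a sample: set $v_l=e_{i,R(i)}$ for every layer $l$ in group $i$. In instance $+$, the client's data are uniform on the $Q^k$ polynomials whose coefficient of degree $k$ is $1$. In instance $-$, this coefficient is $0$. Write $\operatorname{sgn}R=\pm1$ accordingly, and let $y_R$ be the final value of $y$.

Distinct polynomials agree at no more than $k$ points. Hence, for $R\ne R'$,

$$
|y_R-y_{R'}|^2\ge\frac{K-k}{2K^2}\ge\frac{u(k)}8>\frac{\rho^2}9 . \tag{9}
$$

For the middle inequality, note that $(K-k)/(2K^2)$ equals $1/(8k)$ if $K=2k$. If $K=L\le2k$, it equals $u(k)k/(2L)\ge u(k)/4$.

**The loss.** Fix a smooth radial bump $\zeta$ with $\zeta(0)=1$, supported in the ball of radius $1/7$, whose profile does not depend on the dimension. In both instances, the client uses the loss

$$
\ell=\psi+\Theta_n(y)\Psi_n(\varphi),
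$$

where

$$
\Theta_n(y)=\sum_R\operatorname{sgn}(R)\,\zeta\Big(\frac{y-y_R}\rho\Big),\qquad\Psi_n(\varphi)=\frac{b_n}2\int_0^\varphi e^{-t^2/\rho^2}dt .
$$

The sum runs over the polynomials of both instances. By (9) its terms have disjoint supports, so $\Theta_n(y_R)=\operatorname{sgn}R$.

**Smoothness.** Since $b_n\rho=\rho^{s+1}$, the derivative of order $j\le s+1$ of $\Theta_n\Psi_n$ has norm $O_s(\rho^{s+1-j})=O_s(1)$. The blocks and their derivatives are also $O_s(1)$.

These bounds do not depend on the dimension. Indeed, a repeated directional derivative of $\zeta$ or of $v\mapsto2v/(1+|v|^2)$ is computed in the plane spanned by the point and the direction. Polarization then bounds the operator norm. Thus the first assumption holds with some $\Lambda_s$.

**Heterogeneity.** All samples of client $n$ have the same full-model gradient,

$$
(\nabla F_n^\pm)_l=-\sin r_l\pm D_n\cos r_l,\qquad D_n=\frac{b_n}2\exp\big(-\varphi^2b_n^{-2/s}\big),
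$$

with $D_n=0$ when $b_n=0$. For fixed $\varphi$, the derivative of $D_n$ with respect to $b_n$ is $\frac12e^{-t}(1+2t/s)\in[0,1]$, where $t=\varphi^2b_n^{-2/s}$. A 1-Lipschitz map does not increase variance, so

$$
\frac1N\sum_n\|\nabla F_n^\pm-\nabla F^\pm\|^2\le\operatorname{Var}(D)\le\operatorname{Var}(b)\le\delta^2 .
$$

**No point is nearly stationary for both instances.** We have $e^{-t^2}\ge1-|t|$ and $b_n/\rho\le1$. Consequently $D_n\ge(b_n-|\varphi|)/2$ and $\bar D\ge(\Phi-|\varphi|)/2$. Also $0\le\bar D\le1$.

Put $\lambda=\frac1L\sum_l\sin^2r_l$, so that $\varphi^2\le\lambda\le1$. Then for every $r$,

$$
\frac{\|\nabla F^+(r)\|^2+\|\nabla F^-(r)\|^2}2=\lambda+\bar D^2(1-\lambda)\ge\max(\varphi^2,\bar D^2)\ge\frac{\Phi^2}9 . \tag{10}
$$

The last step holds because $|\varphi|<\Phi/3$ forces $\bar D>\Phi/3$.

**The instances cannot be distinguished.** Clients with $b_n=0$ are identical in the two instances. For any other client, loss queries do not depend on the sample, and queries to block $l$ depend on it only through $v_l$. The answers about a presented sample therefore depend only on the values of $R$ at no more than $k$ distinct points.

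By Lagrange interpolation, these values are jointly uniform, whichever coefficient of degree $k$ is prescribed. So their multiset over the dataset is the same in both instances. It follows that, given the past, the answers in a round have the same law in both instances. This holds both for fresh samples and for a shuffled pass over the data.

By induction on the rounds, $\hat r$ has the same law in both instances. Taking expectations in (10) proves Theorem 2. ∎

## E. Proof of Proposition 3

**(a)** The update of FedRA is $r^{t+1}=r^t-\eta H$, with

$$
\eta=\gamma J\pi=\frac1h\sqrt{\frac\pi T}\le\frac1h,\qquad H_l=\frac1\pi\sum_n\omega_{nl}Y_{n,l}.
$$

Given $l\in S_n$, the weight $\omega_{nl}$ depends only on the other clients' sets, so it is independent of $Y_{n,l}$. Thus

$$
\mathbb E_tH_l=\sum_nw_n'\,\mathbb E_t[Y_{n,l}\mid l\in S_n].
$$

For $c=\mathbf 1_{S_n}/L$ we have $\sum_j|c_j-c_j^\circ|=1-L_n/L$. Lemma 1 and (8) therefore allow

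$$
B=C\sum_nw_n'(1-L_n/L)+\delta\chi(w')+C\gamma J .
$$

Moreover, $|H_l|\le C/\pi$, and $H_l=0$ outside an event of probability $\pi$. We may thus take $V=C/\pi$. For $\pi T\ge1$, the claim follows from (7). For $\pi T<1$, it follows from $\|\nabla F\|\le C$.

In the next two examples, all clients have the single embedding $0$, and training starts at $r=0$.

**(b)** Take the state $(y,\varphi)\in\mathbb R^2$, with

$$
f_l=(1,\sin r_l),\qquad \ell=\sin(y-k/L)\sin\varphi .
$$

Every local model of FedRA ends with $y=k/L$, so its loss vanishes for all adapters. The iterates stay at $0$, where $\|\nabla F\|^2=\sin^2(1-k/L)\ge(1-k/L)^2/2$.

**(c)** Take the state $(y,\varphi)\in\mathbb R^L\times\mathbb R$, with

$$
f_l=(e_l,\sin r_l),\qquad \ell=\big(e^{-|y|^2}-e^{-1/k}\big)\sin\varphi,
$$

where $e_l$ is the $l$-th coordinate vector. Every rescaled model of depth $k$ ends with $|y|^2=1/k$, so the iterates again stay at $0$. The full model has $|y|^2=1/L$, and therefore $\|\nabla F(0)\|=e^{-1/L}-e^{-1/k}\ge u(k)/e$. ∎
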